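# Terms versus Conditions: Greedy Preference Mining Is Nearly Optimal under Randomized Almost-ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jiang, Pei, Lin, Cheung and Han asked for the simplest preferences on categorical attributes that explain a user's superior and inferior examples. They showed that the problem is NP-hard and proposed greedy heuristics without guarantees. In this paper, we study how simple an explanation can be found in polynomial time. Suppose the user's preferences on $k$ attributes consist of $t_1,\ldots,t_k$ pairs of values. Their description length is about the *sum* of the $t_a$. A greedy method finds a consistent classifier whose length is about the *product* $K=\prod_a(t_a+1)-1$. Our main result is that the product is unavoidable under the randomized Almost-Exponential Time Hypothesis, a worst-case assumption on 3SAT. For all fixed $k\ge2$ and $\varepsilon>0$, no polynomial-time method always finds a classifier of $K^{1-\varepsilon}$ bits that labels even 51% of the examples correctly. The bound holds for every efficiently evaluable representation of classifiers that read an object and its potential dominators. The hard instances have two numeric attributes and large categorical domains. The main tool is an agreement theorem for Markov chains on partial assignments.

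**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Preference mining, skyline, Occam's razor, hardness of approximation

## 1. INTRODUCTION

A recommendation service needs a short description of what each customer likes. Customers seldom supply one, but they can point to products that they would or would not consider. Jiang *et al.* [10] modeled such feedback by Pareto dominance. A product is *superior* if no other product dominates it, and *inferior* otherwise. The orders on attributes such as price are known, and those on categorical attributes have to be mined.

Consider a realtor whose customer prefers ten particular districts to downtown, and ten particular styles to a condominium. Twenty statements, called *terms*, describe this customer. The realtor never observes a term on its own, however. A downtown condominium is rejected because some cheaper home is at least as good in district *and* in style, and the customer does not say which home. An easy approach is to memorize whole combinations of terms, called *conditions*, that account for the rejections. This customer has 120 true conditions. With more attributes, the numbers of terms add while the numbers of conditions multiply.

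To avoid overfitting, Jiang *et al.* seek the simplest hypothesis that fits the examples. Their NP-hardness result rules out exact minimization over partial orders. It leaves open whether a miner can come close, possibly by using rules, circuits or some other representation. Can an efficient miner exploit the independence of the attributes, and pay for terms rather than for conditions?

In this paper, we give a negative answer under a worst-case assumption. First, we observe that greedy covering finds a consistent classifier whose length is the number of true conditions, up to logarithmic factors. Second, and mainly, we prove that the exponent of this bound is optimal for every fixed number $k\ge2$ of categorical attributes, assuming randomized Almost-ETH. For instance, when $T$ terms per attribute explain the examples, polynomial-time miners need $T^{k-\varepsilon}$ bits in the worst case. This remains so if the miner is handed some satisfying preferences, needs only 51% accuracy, and may output any efficiently evaluable classifier that reads an object and its potential dominators. Third, we show that the product formula is also tight when the attributes have polynomially different numbers of terms.

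Section 2 defines the problem and states the results, and Section 3 discusses earlier work. Section 4 analyzes the greedy method. Section 5 proves the lower bound, and Section 6 concludes.

## 2. PROBLEM ANALYSIS

In this section, we recall the model of [10] and state our results. Table 1 lists the main notation. Logarithms are to base 2 unless written $\ln$.

| Notation | Meaning |
|---|---|
| $N$ | The length of the input |
| $k$ | The number of undetermined attributes |
| $S$, $Q$ | The superior and inferior examples |
| $P(q)$ | The rivals of object $q$ |
| $C_q(p)$ | The condition for rival $p$ to dominate $q$ |
| $E(\prec_a)$ | The terms that hold on attribute $a$ |
| $K(\prec)$ | The number of nonempty true conditions |

Table 1: Notation.

### 2.1 Terms and Conditions

An *instance* consists of a set of objects and two disjoint subsets $S$ and $Q$ of *examples*. The objects have some *determined* attributes, whose orders are known, and $k$ *undetermined* attributes. The domains $D_1,\ldots,D_k$ of the latter are listed in the input, and their values are named by integers at most $N$.

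A preference $\prec=(\prec_1,\ldots,\prec_k)$ puts a strict partial order on each $D_a$, where $u\prec_a v$ means that $u$ is preferred. An object *dominates* another if it is equal or preferred on all attributes and preferred on some attribute. We call $\prec$ a *satisfying preference set* (SPS) if every member of $Q$ is dominated and no member of $S$ is.

The *rivals* $P(q)$ of $q$ are the other objects that are at least as good as $q$ on all determined attributes. A *term* is a statement $u\prec_a v$, and $E(\prec_a)$ is the set of terms that hold on attribute $a$. For a rival $p$, the *condition* $C_q(p)$ consists of the terms $p.D_a\prec_a q.D_a$ for the attributes on which $p$ and $q$ differ.

We call $q$ *trivially inferior* if a rival with an empty condition is strictly better on a determined attribute. Any other object is dominated exactly when one of its nonempty conditions is true. A condition has at most one term per attribute, so the number of possible nonempty true conditions is

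$$K(\prec)=\prod_{a=1}^k\big(|E(\prec_a)|+1\big)-1.$$

The complexity measure of [10] is $\prod_a(|E(\prec_a)|+|D_a|)-\prod_a|D_a|$. It is always at least $K(\prec)$. When the domains have a common size much larger than the number of terms, it is nearly proportional to the number of terms.

### 2.2 Problem Definition

The true label of $q$ depends only on the preference, on $q$, and on its rivals. Accordingly, a *classifier* is an arbitrary function that maps $(q,P(q))$ to a label. A *language* is a fixed assignment of classifiers to binary strings. It is *efficient* if the label can be computed from the string and $(q,P(q))$ in polynomial time.

**Example 1 (Languages).** Lists of terms form an efficient language, and so do lists of conditions. Another consists of circuits that decide whether one object beats another. Programs with a fixed polynomial time bound that inspect all rivals together also form one. The last three need not describe a composition of partial orders. ∎

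**Problem 1 (Short explanation).** *Given an instance that has an SPS, find a short string whose classifier labels the examples correctly.* ∎

### 2.3 Computational Complexity Analysis

The upper bound is unconditional.

**Theorem 1 (Upper bound).** *There is an efficient language and an algorithm running in time polynomial in $N$ with the following property. If the instance has an SPS $\prec$, the algorithm outputs a classifier of $O(k\,K(\prec)\log^2N)$ bits that labels every example correctly.* ∎

For the lower bound, we use the randomized form of the Almost-Exponential Time Hypothesis. The 2026 revision of [12] adopts this hypothesis in place of the stronger ETH, which it reports to have been refuted. We do not use ETH.

**Hypothesis (Randomized Almost-ETH).** *For no $\tau>0$ can a bounded-error randomized algorithm decide 3SAT on $m_0$ clauses in time $2^{O(m_0^{1-\tau})}$.*

**Theorem 2 (Main theorem).** *Assume randomized Almost-ETH. Fix $k\ge2$, $\varepsilon\in(0,1)$, $c\geq0$ and an efficient language. No randomized polynomial-time algorithm has the following guarantee: whenever the instance has an SPS $\prec$, it outputs with probability at least $2/3$ a classifier of at most $K(\prec)^{1-\varepsilon}\log^cN$ bits that labels at least 51% of the examples correctly.* ∎

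Theorem 2 follows from an unconditional reduction. The reduction also shows that two determined attributes suffice, that being given an SPS does not help, and that the attributes need not have equally many terms.

**Theorem 3 (Reduction).** *Fix $k\ge2$, $\varepsilon\in(0,1)$, rationals $\beta_1,\ldots,\beta_k\in[0,1]$ with maximum $1$, and any language. There are $\tau>0$ and a randomized algorithm that, given a 3CNF formula $\psi$ with $m_0$ clauses, runs in time $2^{O(m_0^{1-\tau})}$ and either decides $\psi$ correctly or outputs*

- *an instance of length $N$ with two determined and $k$ undetermined attributes,*
- *an SPS for that instance, and*
- *an integer $T\ge2^{(\log N)^{1-\varepsilon}}$.*

*In the latter case, put $t_a=\lceil T^{\beta_a}\rceil$ and $K=t_1\cdots t_k$.*

1. *If $\psi$ is satisfiable, the instance has an SPS with $|E(\prec_a)|=t_a$ for every $a$.*
2. *If $\psi$ is unsatisfiable, then, except with probability $0.01$, for every $s\ge1$ every classifier of at most $s$ bits is correct on at most a fraction $\frac12+s/K^{1-\varepsilon}$ of the examples.* ∎

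**Proof of Theorem 2.** We may assume that $\varepsilon$ is rational. Apply Theorem 3 with $\varepsilon/2$, and run the supposed algorithm for its polynomial time bound. Accept if it outputs a classifier of at most $K^{1-\varepsilon/2}/200$ bits with accuracy at least 51%. This test takes polynomial time because the language is efficient.

If $\psi$ is satisfiable, some SPS has $K(\prec)\le2^kK$. Also $\log N=K^{o(1)}$. So on large instances we accept with probability at least $2/3$. (The reduction in Section 5 can decide all small cases directly.) If $\psi$ is unsatisfiable, we accept with probability at most $0.01$. The total time is $2^{O(m_0^{1-\tau})}$, contradicting the hypothesis. ∎

## 3. RELATED WORK

Jiang *et al.* [10] introduced the model, including terms and conditions. They proved that the existence of an SPS is NP-complete and evaluated two greedy heuristics experimentally. Mindolin and Chomicki [14] use superior and inferior examples to learn the relative importance of attributes, and also obtain NP-completeness. These results concern exact fitting within a prescribed family of preferences. Here feasibility is free, and the representation is unrestricted.

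Theorem 1 is an application of Haussler's method of learning disjunctions by set cover [7]. We include it as the benchmark for the lower bound.

Many worst-case lower bounds in learning restrict the form of the hypothesis, for example to small combinations of halfspaces [2] or to monotone circuits [3]. Hirahara [8] removed such restrictions. He proved that approximating the shortest consistent program within an almost-polynomial factor is NP-hard under randomized reductions. Hirahara and Nanashima [9] obtain nearly optimal factors for an agnostic version, in terms of the advice needed for sampling. We take from [8] the idea of sharing a label as a secret and masking each share with its own key. Our setting adds two requirements: the label must be recovered by Pareto dominance on exactly $k$ attributes, and the gap must match Theorem 1.

Our reduction starts from partial assignments to random sets of variables, following birthday repetition [1] and especially Dinur and Manurangsi [5]. Their agreement theorem allows one assignment for each of $T$ sets. By the usual rounding argument, it shows that about $T^{3/2}$ assignments are needed to satisfy all pairs of sets. Stronger bounds for related binary problems are known under a strengthening of the planted clique hypothesis [13]. We need the exponent $k$ for $k$-tuples from a worst-case assumption, and we need it against linear combinations of assignments. Lemmas 2–4 provide this.

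Three further tools are borrowed. The sharing scheme is a span program [11]. Inequality (2) is a Markov-chain version of the entropic Ruzsa triangle inequality [15]. The fixing of keys in Lemma 6 is the blockwise density argument of Göös *et al.* [6].

## 4. A GREEDY METHOD

The condition-based heuristic of [10] merges the selected conditions into partial orders, which may create conflicts. We keep them as a list instead. Call a nonempty condition *safe* if it is not a condition of any superior example. It *covers* $q\in Q$ if it equals $C_q(p)$ for some rival $p$.

**Algorithm 1** Greedy covering by conditions.

1. Remove the trivially inferior examples from $Q$, and set $H=\emptyset$.
2. While $Q\neq\emptyset$, add to $H$ a safe condition that covers the most members of $Q$, and remove those members. Report failure if none can be covered.
3. Output $H$. It labels $q$ inferior exactly when $q$ is trivially inferior or $C_q(p)\in H$ for some rival $p$.

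**Proof of Theorem 1.** At most $N^2$ conditions occur, so the time is polynomial. Let $\prec$ be an SPS. No superior example is trivially inferior and only safe conditions are chosen, so all superior examples are labeled correctly.

The nonempty conditions that are true under $\prec$ are safe, and together they cover every example left after step 1. Hence each iteration removes at least a fraction $1/K(\prec)$ of the remaining examples. There are $O(K(\prec)\log N)$ iterations, and each condition takes $O(k\log N)$ bits. ∎

## 5. A MATCHING LOWER BOUND

In this section, we prove Theorem 3. Each term will contain a secret key belonging to a partial assignment of a formula. Any $k$ consistent partial assignments of the right kinds will reveal the label of an example. With a satisfying assignment, the same few keys serve all examples. The main task is to show that, without one, keys can hardly be reused.

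### 5.1 Views of a Formula

We use the quasi-linear PCP theorem [4], in the form of [5, Theorem 6]. There are constants $\gamma\in(0,1)$, $\lambda$ and $c_0$ and a polynomial-time map from $\psi$ to a 3CNF formula $\varphi$ with $m=O(m_0\log^{c_0}m_0)$ clauses, in which each variable occurs in at most $\lambda$ clauses. If $\psi$ is satisfiable, so is $\varphi$. Otherwise, every assignment violates more than $\gamma m$ clauses of $\varphi$.

Let $n\le3m$ be the number of variables occurring in $\varphi$. We assume that $n$ exceeds a sufficiently large constant, since otherwise we decide $\varphi$ directly. Decreasing $\varepsilon$ if necessary, we take it to be rational. Put

$$\delta=\frac{\varepsilon}{k},\qquad \ell=4\cdot2^{\lceil400k/\delta\rceil},\qquad \theta=\frac{\varepsilon}{k(\ell+13)},$$

$$\alpha=2^{-\lceil\theta\log n\rceil}=\Theta(n^{-\theta}),\qquad T=2^{\lceil n^{1-\varepsilon}\rceil}.$$

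Take disjoint sets of *colors* $\mathcal C_1,\ldots,\mathcal C_k$ with $|\mathcal C_a|=t_a$. A *color tuple* is a member of $\mathcal C_1\times\cdots\times\mathcal C_k$. There are $K$ color tuples, and $T\le K\le T^k$.

For each color $c$, form a set $X_c$ by including each variable independently with probability $\alpha$. For a set $J$ of colors, write $X_J=\bigcap_{c\in J}X_c$, where $X_\emptyset$ is the set of all variables.

A *view* is a pair $(J,f)$, where $1\le|J|\le k$ and $f:X_J\to\{0,1\}$ satisfies every clause whose variables all lie in $X_J$. Two views are *consistent* if they agree on the intersection of their domains. Let $V$ be the set of views with a single color. Finally, put

$$r=\lceil\alpha^{-3k}\ln(4/\gamma)\rceil,\qquad \zeta=\frac{\gamma}{6\lambda r^2},\qquad r'=\lceil\alpha^{-k\ell}\ln(2/\zeta)\rceil.$$

**Lemma 1 (Good sets).** *With probability $1-o(1)$, the following hold.*

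(a) *$|X_c|\le2\alpha n$ for every color $c$.*

(b) *For any $r$ pairwise disjoint color sets $J_i$ of size at most $k$, all but at most $\gamma m/2$ clauses lie within some $X_{J_i}$.*

(c) *For any $r'$ pairwise disjoint, possibly empty, color sets $J_i$ of size at most $k\ell$, all but at most $\zeta n$ variables lie in some $X_{J_i}$.*

**Proof.** By the Chernoff bound, (a) fails with probability at most $kTe^{-\alpha n/3}=o(1)$.

For a fixed family in (b), the expected number of uncovered clauses is at most $(1-\alpha^{3k})^rm\le\gamma m/4$. Changing the memberships of one variable changes that number by at most $\lambda$. Since $m\ge n/3$, the bounded differences inequality gives failure probability $e^{-\Omega(n)}$. There are at most $(kT+1)^{kr}=e^{o(n)}$ families.

For a fixed family in (c), variables are uncovered independently, each with probability at most $(1-\alpha^{k\ell})^{r'}\le\zeta/2$. By Hoeffding's inequality, the failure probability is at most $e^{-\zeta^2n/2}=\exp(-\Omega(n^{1-12k\theta}))$. There are at most $(kT+1)^{k\ell r'}=\exp(O(n^{1-13k\theta}\log n))$ families. ∎

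We call the sets $X_c$ *good* when (a)–(c) hold.

### 5.2 Agreement along Random Walks

A Markov chain on a nonempty set of views is *spread* if it has at most $T^{2k}$ states and, from every state, every given color belongs to the next state with probability at most $T^{-\delta}$. The chain need not be reversible.

A *walk* may traverse transitions of positive probability in either direction. A color set $F$ is *small* if $|F|\le T^{\delta/4}$. A view *avoids* $F$ if none of its colors is in $F$, and *meets* $F$ otherwise.

**Lemma 2 (Robust connections).** *Every spread chain has a set $\Omega$ of states such that, for every small $F$,*

(i) *some state of $\Omega$ avoids $F$, and*

(ii) *any two states of $\Omega$ are joined by a walk of length at most $\ell$ whose internal states avoid $F$.*

**Proof.** We use a standard consequence of data processing. Let $Y,Z,W$ be finite random variables, and let $A_{z,w}$ be sets with $\Pr[Y\in A_{z,w}\mid Z=z]\le p$ for all $z,w$. Then

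$$\Pr[Y\in A_{Z,W}]\le\frac{I(Y;W\mid Z)+1}{\log(1/p)}.\tag{1}$$

Indeed, $I(Y;W\mid Z)$ is the relative entropy to the law that makes $Y$ and $W$ independent given $Z$. Under that law, the event has probability at most $p$.

*Choosing a scale.* Let $(v_i)$ be a stationary run of the chain, and put $h_j=H(v_j\mid v_0)$. By stationarity, $h_j=H(v_0\mid v_j)$ as well. The sequence is nondecreasing and lies in $[0,2k\log T]$. Put $\eta=\delta/200$. Telescoping over powers of two gives a $j$ with $1\le j\le\ell/4$ and

$$h_{2j}-h_j\le\eta\log T.$$

Draw $z$ from the stationary distribution. Given $z$, independently draw

- a past $u_{-1},u_0,\ldots,u_j=z$,
- a second past $u'_0,\ldots,u'_j=z$, and
- a state $z^+$ that is $j$ steps in the future.

Write $u=u_0$ and $u'=u'_0$. Both $(u,z^+)$ and $(u',z^+)$ are distributed as $(v_0,v_{2j})$. Moreover, $H(z^+\mid u,u')\ge H(z^+\mid z)=h_j$. Therefore

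$$H(u'\mid u)+h_j\le H(u',z^+\mid u)\le H(z^+\mid u)+H(u'\mid z^+)=2h_{2j}.\tag{2}$$

Since $H(u'\mid u_0,\ldots,u_j)=H(u'\mid z)=h_j$, we obtain

$$I(u_1,\ldots,u_j\,;\,u'\mid u)\le2\eta\log T.\tag{3}$$

We also have

$$I(u;z\mid u_{-1})=h_{j+1}-h_j\le\eta\log T.\tag{4}$$

*Most pairs are linked.* Call two states *linked* if, for every small $F$, they are joined by a walk of length at most $2j$ whose internal states avoid $F$. For each unordered unlinked pair, fix a small set $F(u,u')$ for which no such walk exists. For linked pairs, put $F(u,u')=\emptyset$.

If the sampled $u,u'$ are unlinked, then one of $u_1,\ldots,u_j$ or one of $u'_1,\ldots,u'_j$ meets $F(u,u')$. Given $u$, the states $u_1,\ldots,u_j$ meet a fixed small set with probability at most $jT^{\delta/4}T^{-\delta}\le T^{-\delta/2}$. By (1), (3) and symmetry,

$$\Pr[u,u'\text{ are unlinked}]\le8\eta/\delta+o(1).$$

Let $\mu_z$ be the law of $u$ given $z$. Let $F_z$ be a small set that is met with the largest probability under $\mu_z$. Given $u_{-1}$, the state $u$ meets a fixed small set with probability at most $T^{-\delta/2}$. By (1) and (4),

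$$\Pr[u\text{ meets }F_z]\le2\eta/\delta+o(1).$$

The two bounds add up to $1/20+o(1)$. Hence, for some $z$, the law $\mu=\mu_z$ has two properties. Two independent samples are unlinked with probability at most $1/10$, and a sample meets any given small set with probability at most $1/10$.

*Cleaning.* Let $\Omega$ consist of the states whose unlinked partners have $\mu$-measure at most $1/3$. Markov's inequality gives $\mu(\Omega)\ge7/10$, which proves (i).

Given two states of $\Omega$ and a small $F$, some state is linked to both and avoids $F$, since $\frac13+\frac13+\frac1{10}<1$. Joining two walks at that state gives a walk of length at most $4j\le\ell$. This proves (ii). ∎

**Lemma 3 (Agreement).** *Suppose that $\psi$ is unsatisfiable and the sets are good. Then there is no spread chain in which every transition joins two consistent views.*

**Proof.** Suppose there is one, and take $\Omega$ from Lemma 2. Both $kr$ and $k\ell r'$ are polynomial in $n$, so color sets of these sizes are small. Using (i) repeatedly, choose $r$ views in $\Omega$ with pairwise disjoint color sets.

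Consider two of them. Using (ii) repeatedly, choose $r'$ walks between them, each internally avoiding all internal colors of the earlier walks. Let $J_i$ be the set of internal colors of walk $i$. These sets are pairwise disjoint and have size at most $k\ell$.

Suppose a variable lies in the domains of both endpoints and in some $X_{J_i}$. It then lies in the domain of every view on walk $i$, so its value is constant along that walk. By Lemma 1(c), the two endpoints disagree on at most $\zeta n$ variables.

Now give each variable its value in the first of the $r$ views whose domain contains it, and the value $0$ if there is none. A violated clause either lies within none of the $r$ domains, or contains a variable on which two of the views disagree. By Lemma 1(b), the number of violated clauses is at most

$$\gamma m/2+\lambda r^2\zeta n=\gamma m/2+\gamma n/6\le\gamma m.$$

This contradicts the choice of $\varphi$. ∎

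### 5.3 Sharing a Label among Views

Arithmetic on bits is over $\mathbb F_2$. Fix a color tuple $\mathbf c=(c_1,\ldots,c_k)$, and let $V(\mathbf c)\subseteq V$ be the set of views whose color occurs in $\mathbf c$.

Draw a uniform bit $y$. For each unordered pair $a\ne a'$ and each assignment $g$ to $X_{c_a}\cap X_{c_{a'}}$, draw an independent uniform bit $\rho_{aa'}(g)=\rho_{a'a}(g)$. The *share* of a view $v=(\{c_a\},f)$ is

$$\sigma_v=\mathbf 1[a=1]\,y+\sum_{a'\ne a}\rho_{aa'}\big(f|_{X_{c_a}\cap X_{c_{a'}}}\big).$$

A *transversal* of $\mathbf c$ is a tuple of pairwise consistent views $v_1,\ldots,v_k\in V$ with colors $c_1,\ldots,c_k$. In the sum of its shares, every $\rho$ bit that occurs does so twice. Hence

$$\sigma_{v_1}+\cdots+\sigma_{v_k}=y.\tag{5}$$

**Example 2 (Shares).** For $k=3$, the shares of a transversal have the form $y+\rho_{12}+\rho_{13}$, $\rho_{12}+\rho_{23}$ and $\rho_{13}+\rho_{23}$. Any two are independent of $y$, and the three add up to $y$. ∎

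We say that $U\subseteq V$ *opens* $\mathbf c$ if $y$, as a linear form in the random bits, lies in the span of the shares of $U\cap V(\mathbf c)$. Otherwise those shares are jointly independent of $y$. Opening may use many views of each color, so it is not enough to count transversals.

**Lemma 4 (Views are rarely reused).** *Suppose that $\psi$ is unsatisfiable and the sets are good. Put $\Delta=kT^\delta$. Every $U\subseteq V$ with $|U|\le T^{k+1}$ opens at most $\Delta^{k-1}|U|$ color tuples.*

**Proof.** Put $U_1=U$. For $1\le j<k$, let $U_{j+1}$ consist of the views $(J,f)$ with $|J|=j+1$ such that, for every $c\in J$, some view of $U_j$ has color set $J\setminus\{c\}$ and extends $f$.

*Step 1: $|U_{j+1}|\le\Delta|U_j|$.* By induction, $|U_j|\le\Delta^{j-1}|U|\le T^{2k}$. Form a hypergraph on $U_j$ with one edge for each $(J,f)\in U_{j+1}$. That edge consists of one chosen extension of $f$ for each of the $j+1$ color sets $J\setminus\{c\}$. An edge through a given vertex is determined by its one additional color, because its assignment is a restriction of the vertex's assignment.

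Suppose there are more than $\Delta|U_j|$ edges. Repeatedly delete a vertex of degree at most $\Delta$, together with its edges. A nonempty hypergraph of minimum degree greater than $\Delta$ remains.

We define a transition from a remaining vertex $(J,f)$. List the colors of $J$ as $d_1,\ldots,d_j$. For $i=1,\ldots,j$, choose a uniform remaining edge through the current vertex, and move to the vertex of that edge that omits $d_i$. Let $(J',f')$ be the result.

The set $J'$ consists of the $j$ colors that were added. At each move, a given color is added with probability less than $1/\Delta$. So it belongs to $J'$ with probability at most $j/\Delta\le T^{-\delta}$, and the chain is spread.

All the edges used have their colors in $J\cup J'$. Every move therefore preserves the values on $X_{J\cup J'}=X_J\cap X_{J'}$. Thus $(J,f)$ and $(J',f')$ are consistent. This contradicts Lemma 3.

*Step 2: every opened tuple is the color set of a member of $U_k$.* Suppose $y=\sum_{v\in W}\sigma_v$ as linear forms, where $W\subseteq U\cap V(\mathbf c)$. Let $W_a$ be the part of $W$ with color $c_a$. For an assignment $g$ to a subset of $X_{c_a}$, let $\nu_a(g)\in\mathbb F_2$ be the parity of the number of members of $W_a$ that extend $g$.

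Comparing coefficients shows that $|W_1|$ is odd, and that $\nu_a(g)=\nu_{a'}(g)$ for every assignment $g$ to $X_{c_a}\cap X_{c_{a'}}$.

For nonempty $A\subseteq\{1,\ldots,k\}$, put $J(A)=\{c_a:a\in A\}$, and let $g$ be an assignment to $X_{J(A)}$. Summing over the extensions of $g$ to a pairwise intersection shows that $\nu_a(g)$ is the same for all $a\in A$. Call $g$ *odd for $A$* if this value is $1$.

We claim that $(J(A),g)\in U_{|A|}$ whenever $g$ is odd for $A$. For $|A|=1$, this view belongs to $W$. For $|A|>1$, it is a view because $g$ is a restriction of a member of $W$. Take any $a'\in A$, and choose $a\in A\setminus\{a'\}$. Then $\nu_a(g)=1$ is the sum of $\nu_a(g')$ over the extensions $g'$ of $g$ to $X_{J(A\setminus\{a'\})}$. One of these extensions is odd for $A\setminus\{a'\}$, and by induction it gives a member of $U_{|A|-1}$. Since $a'$ was arbitrary, the claim follows.

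For $A=\{1,\ldots,k\}$, the sum of $\nu_1(g)$ over all $g$ is the parity of $|W_1|$. So some $g$ is odd for $A$, which completes Step 2.

The number of opened tuples is therefore at most $|U_k|\le\Delta^{k-1}|U|$. ∎

### 5.4 Constructing the Examples

The reduction draws the sets $X_c$. If Lemma 1(a) fails, it replaces all of them by the empty set. This keeps the running time bounded, and we count it as a failure when $\psi$ is unsatisfiable.

It then lists $V$ and checks that every color tuple has a transversal. If one has none, it reports that $\psi$ is unsatisfiable. This is correct, since the restrictions of a satisfying assignment give transversals. Otherwise, it puts

$$L=2\lceil\log(|V|K^2)\rceil,\qquad M=K^4.$$

The domain $D_a$ consists of a value $\bot$ and all pairs $(v,\kappa)$, where $v\in V$ has its color in $\mathcal C_a$ and $\kappa\in\mathbb F_2^L$. After numbering these values, the reduction draws an independent uniform *key* $w_v\in\mathbb F_2^L$ for each $v\in V$.

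It next builds $M$ groups of objects, independently given the keys. Group $e$ is built as follows.

1. Draw a uniform color tuple $\mathbf c$, a uniform bit $y$, and the shares $\sigma_v$ of Section 5.3.
2. Draw a uniform $\xi_v\in\mathbb F_2^L$ for every $v\in V$. For $v\in V(\mathbf c)$, put $b_v=\sigma_v+\langle\xi_v,w_v\rangle$.
3. Create an example $q_e$ with undetermined values $(\bot,\ldots,\bot)$. Label it inferior if $y=1$ and superior if $y=0$.
4. For every transversal $(v_1,\ldots,v_k)$ of $\mathbf c$ and all $\kappa_1,\ldots,\kappa_k\in\mathbb F_2^L$ with
$$\sum_{a=1}^k\big(b_{v_a}+\langle\xi_{v_a},\kappa_a\rangle\big)=1,$$
create an unlabeled object with undetermined values $((v_1,\kappa_1),\ldots,(v_k,\kappa_k))$.

All objects of group $e$ have the determined values $(e,M+1-e)$, with smaller numbers preferred. Different groups are thus incomparable, and $P(q_e)$ is exactly the set created in step 4.

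**Lemma 5 (Satisfying the examples).** *Suppose $U\subseteq V$ contains a transversal of every color tuple. Then the terms $(v,w_v)\prec_a\bot$, for $v\in U$ with color in $\mathcal C_a$, form an SPS.*

**Proof.** On each attribute, these terms form a strict partial order, since no two can be chained. A rival dominates $q_e$ exactly when its transversal lies in $U$ and $\kappa_a=w_{v_a}$ for every $a$. For these keys, the sum in step 4 equals $y$, by (5). So such a rival exists exactly when $y=1$. ∎

The reduction outputs the SPS given by $U=V$. If $\psi$ is satisfiable, let $U$ consist of the restrictions of one satisfying assignment of $\varphi$ to the sets $X_c$. This gives an SPS with exactly $t_a$ terms on attribute $a$, and proves part 1 of Theorem 3.

We have $|V|\le kT2^{2\alpha n}$ and $\log T=O(\alpha n)$, so $L=O(\alpha n)$. There are at most $M(1+(|V|2^L)^k)$ objects. Hence the running time and $N$ are $2^{O(n^{1-\theta})}$, which is $2^{O(m_0^{1-\tau})}$ for $\tau=\theta/2$. In particular, $\log N\le n$, and so $\log T\ge(\log N)^{1-\varepsilon}$.

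### 5.5 Ruling Out Short Classifiers

Suppose that $\psi$ is unsatisfiable, and fix good sets $X_c$. A short classifier may depend on the keys in an arbitrary way. We show that it does little better than one that knows a few keys completely.

For a classifier $\chi$ and keys $w=(w_v)_{v\in V}$, let $\mathrm{acc}(\chi,w)$ be the expected fraction of examples that $\chi$ labels correctly, given $w$.

**Lemma 6 (Incompressibility).** *For every fixed classifier $\chi$ and every $1\le x\le T^{k+1}$,*

$$\Pr_w\Big[\mathrm{acc}(\chi,w)>\frac12+\frac{x\Delta^{k-1}+1}{K}\Big]<2^{-x}.$$

**Proof.** Suppose not, and let $w$ be uniform on the event in brackets. Choose an inclusion-maximal $U\subseteq V$ for which some value $\omega$ has $\Pr[w_U=\omega]\ge2^{-L|U|/2}$. Such a set exists because the empty set qualifies. This probability is also at most $2^{x-L|U|}$, so $|U|\le2x/L\le x$.

Condition further on $w_U=\omega$. By maximality, for every nonempty $W\subseteq V\setminus U$, every value of $w_W$ now has probability at most $2^{-L|W|/2}$.

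Consider the *pads* $\langle\xi_v,w_v\rangle$ for $v\notin U$ in one group. For fixed $\xi$, the Fourier coefficient of their joint law at $W$ is

$$\widehat p_\xi(W)=\mathbb E_w(-1)^{\sum_{v\in W}\langle\xi_v,w_v\rangle}.$$

If $w'$ is an independent copy of $w$, then

$$\mathbb E_\xi\,\widehat p_\xi(W)^2=\Pr[w_W=w'_W]\le2^{-L|W|/2}.$$

By Parseval's identity and the Cauchy–Schwarz inequality, the total variation distance of $(\xi_v,\langle\xi_v,w_v\rangle)_{v\notin U}$ from uniform is at most

$$\tfrac12\sqrt{(1+2^{-L/2})^{|V|}-1}\le\tfrac12\sqrt{\exp(K^{-2})-1}\le1/K.$$

This collection is independent of $\mathbf c$, $y$, the $\rho$ bits and $(\xi_v)_{v\in U}$. We may therefore replace the pads outside $U$ by independent uniform bits, changing the probability of a correct label by at most $1/K$.

The input $(q_e,P(q_e))$ is a function of $e$, $\mathbf c$ and $(\xi_v,b_v)_{v\in V(\mathbf c)}$. After the replacement, the pairs $(\xi_v,b_v)$ with $v\notin U$ are uniform and independent of the shares, of $y$, and of the other pairs. The pairs with $v\in U$ are computed from the shares of $U$, the fixed value $\omega$, and independent randomness. So, given a tuple $\mathbf c$ that $U$ does not open, the input is independent of $y$, and $\chi$ is correct with probability $1/2$.

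By Lemma 4, $U$ opens $\mathbf c$ with probability at most $x\Delta^{k-1}/K$. Averaging over the groups gives

$$\mathbb E_w\,\mathrm{acc}(\chi,w)\le\frac12+\frac{x\Delta^{k-1}+1}{K}.$$

But every $w$ in the support exceeds this bound, a contradiction. ∎

**Proof of Theorem 3, part 2.** The claim is trivial for $s>K$. For each integer $1\le s\le K$, apply Lemma 6 with $x=2s+n\le T^{k+1}$ to the fewer than $2^{s+1}$ classifiers of at most $s$ bits. The probability that any of these events occurs is at most

$$\sum_{s\ge1}2^{s+1}2^{-2s-n}=2^{1-n}.$$

Given the keys, the $M=K^4$ groups are independent. By Hoeffding's inequality, the probability that some classifier of at most $K$ bits exceeds its expected accuracy by more than $1/K$ is at most $2^{K+1}\exp(-2K^2)$. Together with the failure of Lemma 1, these exceptions have probability $o(1)$.

Outside them, every classifier of at most $s$ bits has accuracy at most

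$$\frac12+\frac{(2s+n)\Delta^{k-1}+2}{K}\le\frac12+\frac{s(n+4)k^{k-1}T^{\varepsilon(k-1)/k}}{K}.$$

For large $n$, we have $(n+4)k^{k-1}\le T^{\varepsilon/k}$. Since $T\le K$, the accuracy is at most $\frac12+s/K^{1-\varepsilon}$. ∎

## 6. CONCLUSIONS

In this paper, we studied how concisely superior and inferior examples can be explained in polynomial time. A user's preferences are described by their terms, and greedy covering finds an explanation whose length is governed by their conditions. Under randomized Almost-ETH, for every fixed $k\ge2$, no polynomial-time miner improves the exponent of this bound in any efficient language of classifiers that read an object and its rivals.

The lower bound concerns the length of the hypothesis, and does not bound the number of examples needed for prediction. Its instances have large domains and many rivals per example. It remains open whether the same bound follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and what the right exponent is when each example has only a few rivals.
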